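# The Cost of Uniform Keys in the Equivalence between Secure Network and Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong, Kliewer, Vellambi and Yeoh map secure network coding to secure index coding by turning the random key of each vertex into an extra message. Their translation to index codes lets these messages have any distribution, while their translation back assumes that they are uniform. We determine what it costs to make the keys uniform. We consider zero-error codes for networks with unit-capacity links, uniform messages of rate exactly one, and one eavesdropper on one link. All our lower bounds hold at every codelength. One such network has perfectly secure codes, but none with uniform keys of any finite size. More generally, we turn any system of equations of the forms $p=p'p''$ and $p+p'=1$ over $[0,1]$ into a network of proportional size. Its least uniform key rate for perfect security is exactly $1+3h$, where $2^h$ is the least product of denominators of a rational solution. This rate can be exponential in the number of links. By the recently announced undecidability of Hilbert's tenth problem over the rationals, it has no computable bound. The same statements hold for the corresponding index-coding instances. The main tool is a network in which every zero-error code evaluates a prescribed Boolean circuit coordinate by coordinate.

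## I. Introduction

Network coding reduces to index coding. El Rouayheb, Sprintson and Georghiades [1] proved this for linear codes, and Effros, El Rouayheb and Langberg [2] for all codes. The reduction is explicit: the index-coding messages are uniform, and their sizes can be read off the network.

Ong, Kliewer, Vellambi and Yeoh [3] extended the reduction to secure network coding [4], [5] and secure index coding [6]. (The journal version [7] adds a rate equivalence; our theorem numbers refer to [3].) A secure network code may use a private random key at every vertex. They therefore *augment* the network, treating each key as a message that nobody requests.

The sizes and distributions of these key messages are not determined by the network. Part 1 of [3, Thm. 2] copies them from the given network code. Part 2, which translates index codes back, assumes that they are uniform. An earlier version [8] gave each key as many bits as leave its vertex. It is natural to ask whether the key messages can always be taken uniform, with sizes bounded in terms of the network. The secure reduction would then be as explicit as the ordinary one. Uniformity does come for free when only one party randomises (Proposition 1 below). In this paper, we show that it can be impossible when two vertices randomise, and that uniform keys can be extremely long even when they suffice.

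The closest earlier results that we know of are of three kinds.

* For asymptotic security, extractors convert weakly secure network codes into strongly secure ones [9]. This does not give zero leakage.
* Irrational probabilities affect error-free perfect secrecy when they occur in the message distribution [10]. They can also be unavoidable in nonnegative factorisations of rational matrices [11], [12], where the inner dimension is fixed. Here the messages are uniform and the codelength is unrestricted.
* Li proved that network-coding solvability is undecidable [13], [14]. In that problem the message and link alphabets are unbounded, and each fixed codelength needs only a finite search. Here undecidability arises when every message and every link carries one bit.

### A. Main Contributions

All codes below have zero error, all links have capacity one, and all messages are uniform of rate one. A single eavesdropper taps a single link and attempts to learn about all the messages.

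1. Theorem 1 maps every Boolean circuit to a network of proportional size. In every code for this network, at every codelength, the tapped link reveals the circuit applied coordinatewise to relabelled messages and to functions of independent keys.
2. Theorem 2 expresses the least uniform key length for perfect security, for a family of these networks, exactly in terms of the rational solutions of a polynomial system.
   * There are networks with $O(d)$ links that need exactly $3\cdot2^d-2$ uniform key bits per use (Corollary 2.1).
   * Hilbert's tenth problem over $\mathbb Q$ reduces to deciding whether uniform keys suffice. By the preprints [15], [16], this question is undecidable and the key rate has no computable bound (Corollary 2.2). Nothing else here depends on those preprints.
3. Theorem 3 gives a network that is perfectly secure when two vertices toss coins of bias $(\sqrt5-1)/2$. With uniform keys on at most $L$ values, its least leakage is $\Theta(L^{-4})$ at each fixed codelength, and is never zero.

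Theorems 2 and 3 also hold for the key messages of the index-coding instance of [3]. They concern exact rates, as the code equivalence does. We do not claim a gap between capacity regions that allow vanishing error or vanishing rate loss.

### B. Approaches

The difficulty is to control nonlinear codes of arbitrary length. We use three ingredients.

**I.1** We force every code to carry the structure of a binary vector space, and we represent circuit values by linear maps on it. The first step is a form of the Fano argument of Dougherty, Freiling and Zeger [17]; see also Matúš [18]. Representing and composing linear maps in this way follows Li [14] and goes back to von Staudt. Our maps vary with the messages and the keys.

**I.2** We force the maps attached to one message to be *all* the diagonal matrices in some basis. This is the main new step. It uses the Boolean identity $x^2=x$ to show that different message values give different maps. The basis then splits a length-$n$ code into $n$ binary coordinates. Unlike the circuit constructions of [13], this needs no fixed-size messages or links.

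**I.3** We use security to impose polynomial equations on the key probabilities, in the spirit of Mnëv's universality theorem [19]. Security also forces the coordinates of each key to be independent, so long blocks save no key.

## II. Problem Definition and Notation

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $q=2^n$. The $i$-th bit of $K\in\{0,1\}^n$ is $K(i)$. Boolean functions are written as polynomials over $\mathbb F_2$ and act on vectors coordinatewise.

### A. Secure network coding

We use the following special case of the model in [3]. An instance $\mathbb N$ has an acyclic directed graph $(\mathcal V,\mathcal E)$, with parallel links allowed, and a tapped link $e^*$. Each message $X_s$, $s\in\mathcal S$, originates at one vertex and is demanded by some *sinks*, which are vertices without outgoing links.

At codelength $n$, the messages are uniform on $\{0,1\}^n$ and each link $e$ carries a value $X_e\in\{0,1\}^n$. Each vertex $v$ has a key $Z_v$ on a finite alphabet $\mathcal Z_v$; the keys of sinks are constant. All messages and keys are mutually independent. A *code* makes $X_e$ a function of the incoming links, the messages and the key at the tail of $e$. Every sink must recover its demands from its incoming links with probability one.

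The *leakage* of a code is $I(\boldsymbol X_{\mathcal S};X_{e^*})$. The code is *perfectly secure* if its leakage is zero. It has *uniform keys* if every $Z_v$ is uniform on $\mathcal Z_v$, which may have any finite size, including one. Its *key length* is $\sum_v\log|\mathcal Z_v|$, and its *key rate* is the key length divided by $n$.

We discard key values of probability zero. Every combination of message and key values then has positive probability, so we may change one of them while holding the others fixed.

### B. Secure index coding

An index-coding sender knows all messages and broadcasts one codeword, possibly using a private key. Each receiver must recover some messages from the codeword and the messages that it already knows. An eavesdropper also sees the codeword and some messages.

The instance $\mathbb I$ that [3] associates with $\mathbb N$ has three kinds of independent messages: the $X_s$, a *key message* $Z_v$ for each vertex, and a message $\hat X_e$, uniform on $\{0,1\}^n$, for each link. The side information of a vertex $v$ consists of $Z_v$, the messages originating at $v$, and the $\hat X_e$ of its incoming links.

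For each link $e$, a receiver has the side information of the tail of $e$ and wants $\hat X_e$. For each sink, a receiver has its side information and wants its demands. The codeword $\hat X_{\rm b}$ has $\hat n=n|\mathcal E|$ bits. The leakage is $I(\boldsymbol X_{\mathcal S};\hat X_{\rm b},\hat X_{e^*})$. We again require zero error.

The next lemma is the zero-error argument of [2], [3], with the key distributions held fixed.

**Lemma 1.** *Fix $n$, $\eta\ge0$ and the distributions of all $Z_v$. Then $\mathbb N$ has a code with leakage at most $\eta$ if and only if $\mathbb I$ does.*

When only one party randomises, perfect security is a linear programme.

**Proposition 1.** *Consider any secure index-coding instance with uniform messages on given finite alphabets and a given codelength. It is decidable whether a zero-error perfectly secure code exists, and if one exists, the sender's key can be taken uniform. Likewise, if a network has a perfectly secure code in which only one vertex has a non-constant key, that key can be taken uniform.*

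Both statements are proved in the Appendix.

## III. Mapping from Boolean Circuits to Secure Network Coding

### A. Circuit-to-network configuration mapping

Let $f(m_1,\dots,m_r,k_1,\dots,k_\ell)$ be computed by a circuit of NOT gates and two-input AND gates. Let $|f|$ be the number of its inputs and gates. We first list Boolean identities, and then build a network $\mathbb N_f$ that enforces them.

*1) Identities.* Introduce four more variables $x,y,u,u'$. These and $m_1,\dots,m_r$ are the *message variables*. A *wire* is a Boolean function of the message variables and $k_1,\dots,k_\ell$. Equal functions are the same wire, so $xy=yx$ and $xx=x$.

A *sum* $\langle F,G,H\rangle$ is an unordered triple of wires with $F+G+H=0$. A *dependency* $F\leftarrow(G,H)$ records that the values of $G$ and $H$ determine that of $F$.

The *product pairs* are the input pairs of the AND gates, the pair $(x,x)$, and the pairs $(x,a)$ and $(a,x)$ for $a\in\{y,m_1,\dots,m_r,k_1,\dots,k_\ell\}$. The *controls* are $x$, $y$, the inputs and gate outputs of the circuit, and $ab$ for each product pair $(a,b)$. We list the following sums and dependencies, all of which are valid.

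* **C.1** The sum $\langle u,u',u+u'\rangle$. For each control $a$, the sum $\langle au,au',a(u+u')\rangle$ and the dependencies $az\leftarrow(a,z)$ for $z\in\{u,u',u+u'\}$.
* **C.2** For each NOT gate $c=1+a$: $c\leftarrow(a,a)$ and $\langle cu,au,u\rangle$.
* **C.3** For each product pair $(a,b)$, with $c=ab$ and $w=bu+u'$:
$$c\leftarrow(a,b),\qquad aw\leftarrow(a,w),\qquad\langle bu,u',w\rangle,\qquad\langle aw,au',cu\rangle.$$
* **C.4** For each $a\in\{y,m_1,\dots,m_r\}$:
$$\langle x,a,x+a\rangle,\qquad\langle xu,au,(x+a)u\rangle,\qquad(x+a)u\leftarrow(x+a,u).$$
* **C.5** The dependencies
$$x(y+u)\leftarrow(x,y+u),\qquad y(x+u)\leftarrow(y,x+u),\qquad(x+y)(x+u)\leftarrow(x+y,x+u),$$
and the sums
$$\langle x,u,x+u\rangle,\quad\langle y,u,y+u\rangle,\quad\langle xy,xu,x(y+u)\rangle,\quad\langle xy,yu,y(x+u)\rangle,$$
$$\langle x,xu,x+xu\rangle,\quad\langle x+xu,\ y(x+u),\ (x+y)(x+u)\rangle.$$
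* **C.6** The sum $\langle F,F,0\rangle$ for each $F\in\mathcal F$, where $\mathcal F$ consists of $0$ and all wires occurring in C.1–C.5.

*2) Signals.* A *signal* is a link from its emitter to a new vertex, called its relay. A sink *reads* a signal if it has a link from that relay. Relays have no other links.

Create *key vertices* $v_1,\dots,v_\ell$ and vertices $\mathsf c,\mathsf d,\mathsf s_1,\mathsf s_2$. For each message variable $m$, a message $X_m$ originates at $\mathsf c$. Messages $V_1,V_2$ originate at $\mathsf s_1,\mathsf s_2$, respectively. Add the links $v_j\to\mathsf c$ for all $j$, the links $\mathsf s_1\to\mathsf d$ and $\mathsf s_2\to\mathsf d$, and one link $\mathsf c\to\mathsf d$ for each $F\in\mathcal F$.

Each $F\in\mathcal F$ has four signals. The signal $R_F$ is emitted by $v_j$ if $F=k_j$, and by $\mathsf c$ otherwise. The signals $F^{(1)},F^{(2)},F^{(3)}$ are emitted by $\mathsf d$. We use the same symbol for a signal and its value. The tapped link is $R_f$.

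For $h=1,2$, add a sink that reads $0^{(h)}$ and demands $V_h$. For each message variable $m$, add a sink that reads $m^{(1)}$ and $0^{(1)}$ and demands $X_m$.

*3) Rules.* A *rule* $Y\Leftarrow W$ asks that the signal $Y$ be a function of the tuple of signals $W$. The rules are:

* **R.1** $F^{(i)}\Leftarrow(0^{(i)},R_F)$, for $F\in\mathcal F$ and $i\in[3]$.
* **R.2** $F^{(i)}\Leftarrow(G^{(j)},H^{(l)})$, for each ordering $(F,G,H)$ of a listed sum and each ordering $(i,j,l)$ of $(1,2,3)$.
* **R.3** $F^{(1)}\Leftarrow(0^{(1)},G^{(1)},H^{(1)})$, for each listed dependency $F\leftarrow(G,H)$.

For each rule $\rho$, say $Y\Leftarrow W$ with $Y=F^{(i)}$, add a vertex $\mathsf t_\rho$ at which a message $T_\rho$ originates. Add a vertex $\mathsf g_\rho$ that has links from $\mathsf t_\rho$ and $\mathsf d$ and emits a signal $S_\rho$. Put $h=2$ if $i=2$, and $h=1$ otherwise. Add three sinks:

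* (a) One reads $S_\rho$ and $Y$, and demands $T_\rho$.
* (b) One reads $S_\rho$ and $W$, and demands $T_\rho$.
* (c) One reads $S_\rho$ and $R_F$, has direct links from $\mathsf t_\rho$ and $\mathsf s_{3-h}$, and demands $V_h$.

This completes $\mathbb N_f$. There are $O(|f|)$ wires and rules, and each contributes a bounded number of links. So $\mathbb N_f$ has $O(|f|)$ links. Each key vertex has just two outgoing links.

**Remark 1.** In [3], a vertex without incoming links is assumed to originate a message. To meet this convention, give each $v_j$ a new message $D_j$, demanded by a new sink with a link from $v_j$. Protect $D_j$ like every other message. Any old code extends with the same leakage. Conversely, fixing $\boldsymbol D=(D_1,\dots,D_\ell)$ in a new code gives old codes with the same keys. Their average leakage is $I(\boldsymbol X_{\mathcal S};X_{e^*}\mid\boldsymbol D)\le I(\boldsymbol X_{\mathcal S},\boldsymbol D;X_{e^*})$. The least leakage for given keys is therefore unchanged, and so are Theorems 2 and 3.

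### B. Equivalence results

**Theorem 1.** *Fix a circuit $f$, a codelength $n$, and arbitrary key distributions at all vertices of $\mathbb N_f$.*

1. *For each $j$, let $K_j\in\{0,1\}^n$ be a function of $Z_{v_j}$, and let $M_i=X_{m_i}$ for each $i$. There is a code, using no other keys, in which $X_{e^*}=f(\boldsymbol M,\boldsymbol K)$.*
2. *For every code there are $M_i,K_j\in\{0,1\}^n$ such that $M_i$ is a bijective function of $X_{m_i}$, $K_j$ is a function of $Z_{v_j}$, and $f(\boldsymbol M,\boldsymbol K)$ is a function of $X_{e^*}$.*

*Consequently, the least leakage with the given keys is*
$$\min I\big(\boldsymbol M;f(\boldsymbol M,\boldsymbol K)\big),\tag{1}$$
*where $\boldsymbol M$ is uniform and independent of the keys, and each $K_j$ ranges over the $\{0,1\}^n$-valued functions of $Z_{v_j}$.*

Sections IV and V prove the two parts.

## IV. Proof of Theorem 1 – the forward direction

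### A. Code construction

Evaluate each wire coordinatewise, substituting $X_m$ for each message variable $m$ and $K_j$ for $k_j$. Vertex $v_j$ sends $K_j$ to $\mathsf c$, and $\mathsf c$ sends all wire values to $\mathsf d$. The vertices $\mathsf s_1,\mathsf s_2,\mathsf t_\rho$ send their messages on all their links. For a rule $\rho$ with left side $Y$, vertex $\mathsf d$ sends $Y$ to $\mathsf g_\rho$. With $V_3=V_1+V_2$, the signals are
$$R_F=F,\qquad F^{(i)}=F+V_i,\qquad S_\rho=Y+T_\rho.$$
Relays copy their inputs.

### B. Decoding criteria

Every rule holds, because the listed sums and dependencies are valid in each coordinate. Sinks (a) and (b) therefore know $Y$ and recover $T_\rho$. Sink (c) computes $S_\rho+T_\rho+R_F=V_i$, which together with $V_{3-h}$ gives $V_h$. The remaining sinks use $V_h=0^{(h)}$ and $X_m=m^{(1)}+0^{(1)}$.

### C. Security criteria

The tapped link carries $f(\boldsymbol M,\boldsymbol K)$. All other messages are independent of $(\boldsymbol M,\boldsymbol K)$, so the leakage is $I(\boldsymbol M;f(\boldsymbol M,\boldsymbol K))$.

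## V. Proof of Theorem 1 – the backward direction

Fix a code. Relays feed only sinks, so no signal depends on the key of a relay. We fix the relay keys arbitrarily. The demand of each sink is then a function of the signals that it reads and of its direct links.

### A. The rules hold

**Lemma 2.** *For every rule $Y\Leftarrow W$, the signal $Y$ is a function of $W$.*

*Proof.* Write $S=S_\rho$ and $T=T_\rho$. Fix all messages and keys except $V_h$. At sink (c), neither $R_F$ nor the direct links depend on $V_h$. Hence $S$ takes all $q$ values as $V_h$ varies. The value of $T$ was arbitrary, so every pair of values of $(S,T)$ occurs.

Sinks (a) and (b) give functions $\alpha,\beta$ with
$$T=\alpha(S,Y)=\beta(S,W).$$
For each $s$, the map $\alpha(s,\cdot)$ is onto by the previous paragraph, and so is a bijection.

Now start at any realisation and vary only $T$. This changes neither $Y$ nor $W$. Since $T=\alpha(S,Y)$, the signal $S$ takes all $q$ values, including the zero vector. Thus $\alpha(0,Y)=\beta(0,W)$ at every realisation. Inverting $\alpha(0,\cdot)$ proves the lemma. ∎

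### B. From signals to a vector space

Let $\omega$ list the messages at $\mathsf c$ and the keys of $\mathsf c,v_1,\dots,v_\ell$. It ranges over a product set $\Omega$. Every $R_F$ is a function of $\omega$.

**Lemma 3.** *There are an $n$-dimensional $\mathbb F_2$-vector space $\Gamma$ and maps $[\![F]\!]:\Omega\to\Gamma$, for $F\in\mathcal F$, such that:*

1. *$[\![F]\!]+[\![G]\!]+[\![H]\!]=0$ for each listed sum $\langle F,G,H\rangle$;*
2. *$[\![F]\!]$ is a function of $([\![G]\!],[\![H]\!])$ for each listed dependency $F\leftarrow(G,H)$;*
3. *$[\![m]\!]$ is a bijective function of $X_m$ for each message variable $m$;*
4. *$[\![F]\!]$ is a function of $R_F$.*

*Proof. A Latin square.* For $h=1,2$, the signal $0^{(h)}$ takes at most $q$ values and determines $V_h$. So it is a bijective function of $V_h$. By R.2 for $\langle0,0,0\rangle$, any two entries of
$$\lambda=(0^{(1)},0^{(2)},0^{(3)})$$
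determine the third. Hence $\lambda$ is a bijective function of $(V_1,V_2)$. Its range $\Lambda$ is a Latin square: any two entries take each of the $q^2$ possible pairs exactly once. The pair $(\lambda,\omega)$ ranges over $\Lambda\times\Omega$.

By R.1,
$$F^{(i)}=\pi_i^{F,\omega}(\lambda_i)$$
for a map $\pi_i^{F,\omega}$ that depends on $\omega$ only through $R_F$. This map is a permutation. Indeed, fix $\omega$ and $\lambda_j$ for some $j\ne i$, which fixes $F^{(j)}$. By R.2 for $\langle F,F,0\rangle$, the value of $F^{(i)}$ then determines the remaining entry of $\lambda$, and hence $\lambda_i$.

Fix $\omega_0\in\Omega$, and rename the values of each $F^{(i)}$ so that $\pi_i^{F,\omega_0}$ is the identity, written $1$. Renaming preserves the rules. Note that $\pi_i^{0,\omega}=1$ for every $\omega$.

An *autotopism* is a triple of permutations that maps $\Lambda$ to itself. Autotopisms form a group under componentwise composition. If one component is $1$ and another has a fixed point, the autotopism is trivial. For example, suppose that it is $(\alpha,\beta,1)$ and $\alpha(a)=a$. The triples of $\Lambda$ with first entry $a$ force $\beta=1$, and then $\alpha=1$.

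For any ordering $(F,G,H)$ of a listed sum, $H^{(3)}$ is a fixed function of $(F^{(1)},G^{(2)})$. Evaluating at $\omega_0$ shows that the graph of this function is $\Lambda$. Therefore
$$\big(\pi_1^{F,\omega},\pi_2^{G,\omega},\pi_3^{H,\omega}\big)\ \text{is an autotopism for every }\omega.\tag{2}$$

*The group.* Let $\Gamma$ consist of the triples of permutations $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ for which
$$(\gamma_1,\gamma_2,1),\qquad(\gamma_1,1,\gamma_3),\qquad(1,\gamma_2,\gamma_3)$$
are all autotopisms. This is a group under componentwise composition. If some $\gamma_i$ has a fixed point, then $\gamma$ is trivial. So for any fixed $a$, the value $\gamma_1(a)$ determines $\gamma$, and $|\Gamma|\le q$. Also,
$$(\gamma_1,\gamma_2,1)(\gamma_1,1,\gamma_3)(1,\gamma_2,\gamma_3)^{-1}=(\gamma_1^2,1,1)$$
is an autotopism. Thus $\gamma_1^2=1$, and so $\gamma^2$ is trivial. A group in which all squares are trivial is an $\mathbb F_2$-vector space. We write it additively outside this proof.

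*The four properties.* Put $[\![F]\!](\omega)=(\pi_1^{F,\omega},\pi_2^{F,\omega},\pi_3^{F,\omega})$. This lies in $\Gamma$ by (2), applied to the three orderings of $\langle F,F,0\rangle$. Property 4 holds by definition.

For a listed sum, let $\gamma,\gamma',\gamma''$ be the three values at $\omega$. By (2),
$$(\gamma_1,\gamma'_2,\gamma''_3)(\gamma_1,1,\gamma_3)(1,\gamma'_2,\gamma'_3)=(1,1,\gamma''_3\gamma_3\gamma'_3)$$
is an autotopism. Hence $\gamma''\gamma\gamma'$ is trivial, which is property 1.

Now fix $\lambda$. Then $F^{(1)}$ and $[\![F]\!]$ determine each other, so R.3 gives property 2. The sink demanding $X_m$ shows that $X_m$ is a function of $[\![m]\!]$. Since $|\Gamma|\le q$, we get $|\Gamma|=q$ and property 3. ∎

### C. From wires to linear maps

Label the values of each $X_m$ by $[\![m]\!]\in\Gamma$. From now on, a message variable used as a vector denotes this label. Inside double brackets and in subscripts, it still names a wire.

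Write $\omega=(\theta,u,u')$. For every control $a$, the value $[\![a]\!]$ depends only on $\theta$. For variables this follows from properties 3 and 4, since $R_{k_j}$ is a function of $Z_{v_j}$. For the other controls it follows by induction from the first dependencies of C.2 and C.3.

We use a standard fact about Pexider's equation. Suppose that maps from $\Gamma$ to an $\mathbb F_2$-vector space satisfy
$$\alpha(s)+\alpha'(t)=\alpha''(s+t)\quad\text{for all }s,t.\tag{3}$$
Then $\alpha+\alpha(0)$ and $\alpha'+\alpha'(0)$ are the same linear map. Indeed, setting one argument to zero shows that both equal $\alpha''+\alpha''(0)$, and (3) then says that this map is additive.

For a control $a$ and fixed $\theta$, C.1 is an equation of the form (3). So there is a linear map $A_a:\Gamma\to\Gamma$ with
$$[\![au]\!]=A_au+\text{const},\qquad[\![au']\!]=A_au'+\text{const},\tag{4}$$
where the map and the constants depend only on $\theta$. Because $[\![au]\!]$ is a function of $([\![a]\!],u)$, the map $A_a$ is a function of $[\![a]\!]$.

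These maps follow the circuit:
$$A_{1+a}=\mathrm{Id}+A_a\ \text{ for each NOT gate},\qquad A_{ab}=A_aA_b\ \text{ for each product pair}.\tag{5}$$
The first identity is immediate from C.2. For the second, fix $\theta$. With $c=ab$ and $w=bu+u'$, C.3 gives
$$[\![w]\!]=A_bu+u'+\text{const},\qquad[\![aw]\!]=A_au'+A_cu+\text{const}.$$
Changing $(u,u')$ from $(0,0)$ to $(t,A_bt)$ preserves $[\![w]\!]$, and therefore $[\![aw]\!]$. Hence $A_aA_bt+A_ct=0$ for all $t$.

For $a\in\{x,y,m_1,\dots,m_r\}$, write $A_a(t)$ for the map $A_a$ when the message has label $t$. If $a\ne x$, then by C.4, $A_x(s)+A_a(t)$ depends only on $s+t$. By (3), the map $B(t)=A_x(t)+A_x(0)$ is linear in $t$, and
$$A_a(t)=B(t)+A_a(0)\qquad\text{for }a\in\{x,y,m_1,\dots,m_r\}.\tag{6}$$

### D. The maps are diagonal

**Lemma 4.** *$B(t)t=t$ for every $t\in\Gamma$. In particular, $B$ is injective.*

*Proof.* By C.3, $[\![xy]\!]=P(x,y)$ for some function $P$. By C.5, $P(x,y)+[\![xu]\!]$ depends only on $(x,y+u)$. Also, $[\![xu]\!]$ depends only on $(x,u)$. Adding $t$ to both $y$ and $u$ gives the first identity below, and the second follows symmetrically:
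$$P(x,y+t)+P(x,y)=A_x(x)t,\qquad P(x+t,y)+P(x,y)=A_y(y)t.\tag{7}$$
The sums in C.4 and C.5 give
$$[\![(x+y)(x+u)]\!]=x+P(x,y)+[\![(x+y)u]\!].$$
The left side depends only on $(x+y,x+u)$. So it is unchanged when $(x,y,u)$ moves from $(0,0,0)$ to $(t,t,t)$. The three terms on the right change as follows.

* The first changes by $t$.
* The second changes by $A_y(0)t+A_x(t)t$, by (7) along the path $(0,0),(t,0),(t,t)$.
* The third depends only on $(x+y,u)$, so we may use the endpoint $(0,0,t)$ instead. It equals $[\![xu]\!]+[\![yu]\!]$, so it changes by $A_x(0)t+A_y(0)t$.

These changes add up to $t+B(t)t$, which must be zero. ∎

Apply (5) to the pairs $(x,y)$ and $(y,x)$. Every $A_x(s)$ commutes with every $A_y(t)$, and hence with $B(t)=A_y(t)+A_y(0)$. It follows that the maps $B(s)$ commute with one another. It also follows that $A_x(s)$ commutes with $A_x(0)=A_x(s)+B(s)$. Both of these are idempotent, by (5) for $(x,x)$. In characteristic two, their sum $B(s)$ is then idempotent too.

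Commuting idempotents are simultaneously diagonalisable. Choose a basis of $\Gamma$ in which all $B(s)$ are diagonal. By Lemma 4 there are $2^n$ of them, so they are exactly the $n\times n$ diagonal matrices over $\mathbb F_2$.

Now let $a$ be $m_i$ or $k_j$. Then $A_a$ is a function of $X_{m_i}$ or $Z_{v_j}$, respectively, so it stays fixed as $x$ varies. By (5) for $(x,a)$ and $(a,x)$, it commutes with all $A_x(s)$, and hence with all $B(s)$. A matrix that commutes with every diagonal matrix is diagonal.

Let $M_i$ and $K_j$ be the diagonals of $A_{m_i}$ and $A_{k_j}$. Then $K_j$ is a function of $Z_{v_j}$. By (6) and Lemma 4, $M_i$ is a bijective function of $X_{m_i}$.

### E. Security criteria

Applying (5) gate by gate shows that $A_f$ is diagonal, with diagonal $f(\boldsymbol M,\boldsymbol K)$. The map $A_f$ is a function of $[\![f]\!]$, which is a function of the tapped signal $R_f$. This proves Part 2. By data processing, the leakage is at least $I(\boldsymbol M;f(\boldsymbol M,\boldsymbol K))$. Together with Section IV, this gives (1). ∎

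## VI. Mapping from Polynomial Equations to Secure Network Coding

### A. Equation-to-network configuration mapping

An *elementary system* $\Sigma$ has real unknowns $p_1,\dots,p_d\in[0,1]$ and finitely many equations of the forms
$$p_j=p_{j'}p_{j''}\qquad\text{and}\qquad p_j+p_{j'}=1.$$
Indices may repeat. Let $|\Sigma|$ be the number of unknowns and equations. If $\Sigma$ has a rational solution, define
$$h(\Sigma)=\min\sum_{j=1}^d\log\operatorname{den}(p_j).$$
The minimum is over rational solutions, and $\operatorname{den}$ is the denominator in lowest terms.

Take key variables $k_0$ and $k_{j,l}$ for $j\in[d]$ and $l\in[3]$. A *test* is one of the following pairs $(a,b)$ of Boolean functions:

* $(k_{j,l},\,k_{j,l'})$, for each $j$ and all $l\ne l'$;
* $(k_{j,1},\,k_{j',2}k_{j'',3})$, for each equation $p_j=p_{j'}p_{j''}$;
* $(k_{j,1},\,1+k_{j',2})$, for each equation $p_j+p_{j'}=1$.

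The *options* are the Boolean functions $k_0$, $1+k_0$, and
$$k_0a+(1+k_0)(1+b)\qquad\text{for each test }(a,b).\tag{8}$$
Number them $g_0,\dots,g_r$. Let $f$ output $g_i$ for the largest $i$ with $m_i=1$, and $g_0$ if there is no such $i$. This circuit has size $O(|\Sigma|)$. Put $\mathbb N_\Sigma=\mathbb N_f$, and let $\mathbb I_\Sigma$ be the corresponding index-coding instance.

### B. Key-length and leakage results

**Theorem 2.** *Let $\Sigma$ be an elementary system. The network $\mathbb N_\Sigma$ has $O(|\Sigma|)$ links, and the following hold at every codelength $n$.*

1. *It has a zero-error perfectly secure code if and only if $\Sigma$ has a solution. In that case, keys with at most $2^n$ values each suffice.*
2. *It has such a code with uniform keys if and only if $\Sigma$ has a rational solution. In that case, the least key length with uniform keys is exactly*
$$n\big(1+3h(\Sigma)\big).$$

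*Both statements hold for $\mathbb I_\Sigma$ at codelength $\hat n$, with key messages in place of keys.*

The proof is in Section VII.

**Corollary 2.1.** *For each $d\ge1$, there is a network with $O(d)$ links whose least uniform key rate for zero error and perfect security is $3\cdot2^d-2$ at every codelength.*

*Proof.* Take $p_1+p_1=1$ and $p_{j+1}=p_jp_j$ for $1\le j<d$. The only solution is $p_j=2^{-2^{j-1}}$, so $h(\Sigma)=2^d-1$. ∎

The next corollary uses the following result, announced by OpenAI [15]. It also follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ by Bhargava and Burungale [16].

> **(H)** No algorithm decides whether a given multivariate polynomial with integer coefficients has a rational zero.

**Corollary 2.2.** *From an integer polynomial $P$, one can compute a network that has a zero-error perfectly secure code at every codelength. At each codelength, it has such a code with uniform keys if and only if $P$ has a rational zero. Given (H), the following hold for zero-error perfectly secure codes.*

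1. *It is undecidable whether uniform keys suffice, even at $n=1$ and when non-uniform keys are promised to suffice.*
2. *Among networks for which uniform keys suffice, no computable function of the number of links bounds the least uniform key rate, even when that rate is minimised over all codelengths.*
3. *Feasibility with uniform keys at $n=1$ has no computable reduction of any form to secure index coding with uniform messages, specified alphabets and a specified codelength.*

*Proof.* Elementary systems can express addition within $[0,1]$. Indeed, $p+p'=p''$ holds if and only if some $s\in[0,1]$ satisfies
$$p'=s(1-p),\qquad1-p''=(1-s)(1-p).$$
For the forward implication take $s=p'/(1-p)$, or $s=0$ if $p=1$. This choice is rational when $p$ and $p'$ are. The constant $1/2$ is defined by $p+p=1$. Two unknowns are equal if they have a common complement.

Let $P=P(t_1,\dots,t_e)$ have degree at most $\delta$. For unknowns $a_i,b_i,z\in[0,1]$, form the integer polynomial
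$$Q=z^{\delta+1}P\Big(\frac{a_1-b_1}{z},\dots,\frac{a_e-b_e}{z}\Big),$$
which is divisible by $z$. Write $Q=Q_+-Q_-$, where $Q_\pm$ have nonnegative integer coefficients and no constant term. Adding $z$ to both makes them nonzero. Choose $N$ so that $2^N$ exceeds the sum of all their coefficients. Then $2^{-N}Q_\pm$ can be computed from $1/2$ and the unknowns by multiplications and additions that stay in $[0,1]$.

We can therefore express the conditions
$$Q=0,\qquad w^2=\tfrac12+g,\qquad g+g'=z,\tag{9}$$
with further unknowns $w,g,g'\in[0,1]$, by an elementary system $\Sigma$. The auxiliary unknowns can be chosen rational whenever those in (9) are. The last two conditions are a variant of the Pell-equation device used to pass from rational to homogeneous solvability [20].

The system always has a real solution, with $z=g=g'=0$ and $w=1/\sqrt2$. In a rational solution, $g>0$ because $1/\sqrt2$ is irrational. Then $z>0$, and $P$ has a rational zero.

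Conversely, let $t$ be a rational zero of $P$. Choose a rational $z\in(0,1]$ with $|zt_i|\le1$ for all $i$. Let $a_i,b_i$ be the positive and negative parts of $zt_i$. Choose a rational $w\in[0,1]$ with $1/2<w^2\le1/2+z$. These values extend to a rational solution of $\Sigma$.

Theorem 2 now gives the required network, and Part 1 follows from (H). A computable bound as in Part 2 would bound $h(\Sigma)$ whenever it is defined. A finite search would then decide whether $P$ has a rational zero, contradicting (H). Part 3 follows from Part 1 and Proposition 1. ∎

Our last example needs only two randomising vertices, which is the least possible by Proposition 1. Let $\mathbb N_\star=\mathbb N_f$ for
$$f(m_1,m_2,k_1,k_2)=\begin{cases}k_1,&(m_1,m_2)=(0,0),\\k_2,&(m_1,m_2)=(0,1),\\1+k_1k_2,&m_1=1.\end{cases}$$

**Theorem 3.** *At every codelength $n$, the network $\mathbb N_\star$ has a zero-error perfectly secure code in which only two vertices use keys. Let $\eta(n,L)$ be the least leakage of a zero-error code whose keys are uniform on at most $L$ values each. There is a constant $C_n$ such that, for all $L\ge1$,*
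$$\frac{n}{12L^4}\le\eta(n,L)\le\frac{C_n}{L^4}.$$
*The same holds for the corresponding index-coding instance at codelength $\hat n$, with key messages in place of keys.*

The proof is in Section VIII. In particular, at no codelength can the conclusion of Part 1 of [3, Thm. 2] be strengthened to supply the uniform messages assumed in Part 2.

## VII. Proof of Theorem 2

### A. Security criteria

Let $f$ be the circuit of Section VI-A. Let $\boldsymbol M$ be uniform, and let $\boldsymbol M$, $K_0$ and the vectors $K_{j,l}$ be mutually independent.

**Lemma 5.** *The output $f(\boldsymbol M,\boldsymbol K)$ is independent of $\boldsymbol M$ if and only if all of the following hold:*

1. *$K_0$ is uniform on $\{0,1\}^n$.*
2. *For each $i\in[n]$, the probabilities $p_j(i)=\Pr\{K_{j,l}(i)=1\}$ do not depend on $l$, and they solve $\Sigma$.*
3. *Each $K_{j,l}$ has independent bits.*

*Proof.* A value of $\boldsymbol M$ selects an option in each coordinate, and every selection occurs.

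Suppose that conditions 1–3 hold. In each coordinate, the two members of any test equal $1$ with the same probability. So every option is a fair bit. The coordinates are independent, and hence the output is uniform for every selection.

Conversely, suppose that all selections give the same output distribution. The first two options show that $K_0+z$ has the same distribution for every $z\in\{0,1\}^n$. Hence $K_0$ is uniform, and so is the output for every selection.

Take a nonempty $J\subseteq[n]$, and select an option (8) in each coordinate $i\in J$. Let $E_i$ be the output bit, and let $a_i,b_i$ be the values of the selected test in that coordinate. We now use real arithmetic. Averaging $(-1)^{E_i}$ over $K_0(i)$ gives
$$\tfrac12\big((-1)^{a_i}-(-1)^{b_i}\big)=b_i-a_i.$$
The bits of $K_0$ are independent of one another and of the other keys. Since the output is uniform,
$$\mathbb E\prod_{i\in J}(b_i-a_i)=\mathbb E\prod_{i\in J}(-1)^{E_i}=0.\tag{10}$$
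Taking $|J|=1$ gives condition 2, because distinct keys are independent.

For condition 3, fix $j$ and $l$, and let $l',l''$ be the other two elements of $[3]$. Put $\xi_i=K_{j,l}(i)-p_j(i)$, and define $\xi'_i,\xi''_i$ in the same way from $l',l''$. We show by induction on $|J|$ that $\mathbb E\prod_{i\in J}\xi_i=0$ for every nonempty $J$. This is clear for $|J|=1$.

For larger $J$, pick $i_0\in J$. Select the test $(k_{j,l'},k_{j,l})$ in coordinate $i_0$, and the test $(k_{j,l''},k_{j,l})$ in the rest of $J$. Then (10) reads
$$\mathbb E\Big[(\xi_{i_0}-\xi'_{i_0})\prod_{i\in J\setminus\{i_0\}}(\xi_i-\xi''_i)\Big]=0.$$
Expand the product and use the independence of $\xi,\xi',\xi''$. The terms containing $\xi'_{i_0}$ vanish. Every remaining term except $\mathbb E\prod_{i\in J}\xi_i$ has a factor $\mathbb E\prod_{i\in J'}\xi_i$ with $i_0\in J'\subsetneq J$, and vanishes by induction. This completes the induction.

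These moments determine a distribution on $\{0,1\}^n$, and they agree with those of independent bits. Condition 3 follows. ∎

### B. Code construction

Given a solution $p$ of $\Sigma$, take $K_0$ uniform, and give each $K_{j,l}$ independent Bernoulli($p_j$) bits. Theorem 1 and Lemma 5 give a perfectly secure code with these vectors as its keys. Conversely, by the same two results, any perfectly secure code yields a solution. This proves Part 1.

If $p$ is rational, then $K_{j,l}$ can be generated from a uniform key with $\operatorname{den}(p_j)^n$ values. A solution attaining $h(\Sigma)$ therefore gives uniform keys of length $n(1+3h(\Sigma))$.

### C. Lower bound on the key length

Take a perfectly secure code with uniform keys. By Theorem 1, it yields vectors $K_0$ and $K_{j,l}$ that satisfy the conditions of Lemma 5. Each is a function of the key of a different vertex. The key generating $K_0$ has at least $2^n$ values.

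Suppose that the key generating $K_{j,l}$ has $L$ values. Every event determined by $K_{j,l}$ has a probability in $\frac1L\mathbb Z$. In particular, each $p_j(i)$ is rational, say $\alpha_i/\beta_i$ in lowest terms. By condition 3, $L\prod_{i\in J}p_j(i)$ is an integer for every $J\subseteq[n]$. Choose integers $s_i,t_i$ with $s_i\alpha_i+t_i\beta_i=1$. Then
$$\frac{L}{\beta_1\cdots\beta_n}=L\prod_{i=1}^n\big(s_ip_j(i)+t_i\big)$$
is an integer, as expanding the product shows. Hence $L\ge\prod_i\operatorname{den}(p_j(i))$.

For each $i$, the tuple $(p_1(i),\dots,p_d(i))$ is a rational solution of $\Sigma$. So the key length is at least
$$n+3\sum_{i=1}^n\sum_{j=1}^d\log\operatorname{den}(p_j(i))\ \ge\ n\big(1+3h(\Sigma)\big).$$
This proves Part 2. Lemma 1 transfers both parts to $\mathbb I_\Sigma$. ∎

## VIII. Proof of Theorem 3

### A. Code construction

Let $\varphi=(\sqrt5-1)/2$, so that $1-\varphi^2=\varphi$. Let $\mu$ be the distribution of $n$ independent Bernoulli($\varphi$) bits. If $K_1$ and $K_2$ both have distribution $\mu$, then so does the output, whatever the value of $\boldsymbol M$. Theorem 1 gives a perfectly secure code.

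Each probability $\mu(z)$ has the form $\alpha_z+\beta_z\varphi$ with integers $\alpha_z,\beta_z$. Since $\varphi$ is irrational, $\sum_z\alpha_z=1$ and $\sum_z\beta_z=0$.

For large $L$, take consecutive Fibonacci numbers $a<b$ with $L/2\le b\le L$. Then $|a/b-\varphi|\le b^{-2}$. The numbers
$$\mu'(z)=\alpha_z+\beta_z\,a/b$$
are multiples of $1/b$, sum to one, and differ from $\mu(z)$ by $O_n(L^{-2})$. They are positive when $L$ is large, so a uniform key with $b$ values generates $\mu'$.

Give $K_1$ and $K_2$ the distribution $\mu'$. For each value of $\boldsymbol M$, the output distribution $\nu$ differs from $\mu$ by $O_n(L^{-2})$. The leakage is at most the average of
$$D(\nu\|\mu)\le(\log e)\sum_z\frac{(\nu(z)-\mu(z))^2}{\mu(z)}=O_n(L^{-4}).$$
For the finitely many remaining $L$, use constant keys and enlarge $C_n$.

### B. Lower bound on the leakage

Take any code whose key at $v_1$ is uniform on $L_1\le L$ values, and apply Theorem 1. Write $E=f(\boldsymbol M,\boldsymbol K)$. Fix a coordinate $i$, and put $p=\Pr\{K_1(i)=1\}$ and $p'=\Pr\{K_2(i)=1\}$.

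The four equally likely values of $(M_1(i),M_2(i))$ give $E(i)=1$ with probabilities
$$p,\qquad p',\qquad1-pp',\qquad1-pp'.$$
Let $\Delta$ be the largest difference between two of them. The number $L_1^2(p^2+p-1)$ is an integer, and it is nonzero because $t^2+t-1$ has no rational root. So
$$L^{-2}\le|p^2+p-1|\le|p-(1-pp')|+p\,|p-p'|\le2\Delta.$$
The squared deviations of the four probabilities from their mean add up to at least $\Delta^2/2$. Pinsker's inequality gives
$$I\big(M_1(i),M_2(i);E(i)\big)\ge\frac14\cdot\frac{2}{\ln2}\cdot\frac{\Delta^2}{2}\ge\frac{1}{16(\ln2)L^4}>\frac1{12L^4}.$$
The coordinates of $\boldsymbol M$ are independent, so $I(\boldsymbol M;E)$ is at least the sum of these $n$ terms. This proves the lower bound. Lemma 1 transfers all the statements to index coding. ∎

## References

[1] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

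[2] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[3] L. Ong, J. Kliewer, B. N. Vellambi, and P. L. Yeoh, "A code equivalence between secure network and index coding," arXiv:1804.09888, 2018.

[4] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[5] T. Chan and A. Grant, "Capacity bounds for secure network coding," in *Proc. Australian Commun. Theory Workshop*, 2008.

[6] S. H. Dau, V. Skachek, and Y. M. Chee, "On the security of index coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[7] L. Ong, B. N. Vellambi, J. Kliewer, and P. L. Yeoh, "A code and rate equivalence between secure network and index coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[8] L. Ong, B. N. Vellambi, J. Kliewer, and P. L. Yeoh, "An equivalence between secure network and index coding," arXiv:1702.04803, 2017.

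[9] S. Jalali and T. Ho, "On capacity region of wiretap networks," arXiv:1212.3859, 2012.

[10] S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012.

[11] Y. Shitov, "Nonnegative rank depends on the field," arXiv:1505.01893, 2015; journal version in *Math. Program.*, vol. 186, 2021.

[12] D. Chistikov, S. Kiefer, I. Marušić, M. Shirmohammadi, and J. Worrell, "Nonnegative matrix factorization requires irrationality," arXiv:1605.06848, 2016.

[13] C. T. Li, "The undecidability of network coding with some fixed-size messages and edges," arXiv:2109.08991, 2021.

[14] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461, 2022.

[15] OpenAI, "Hilbert's tenth problem over the rational numbers," preprint, github.com/openai/math, 2026.

[16] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$," arXiv:2611.16130, 2026.

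[17] R. Dougherty, C. Freiling, and K. Zeger, "Unachievability of network coding capacity," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[18] F. Matúš, "Matroid representations by partitions," *Discrete Math.*, vol. 203, 1999.

[19] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math., vol. 1346, Springer, 1988.

[20] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

## Appendix

### A. Proof of Lemma 1

Write $U=(\boldsymbol X_{\mathcal S},\boldsymbol Z_{\mathcal V})$.

Given a network code with link values $X_e(U)$, broadcast $\hat X_e+X_e(U)$ for every link $e$. Each receiver recovers the link values entering its vertex and applies the network encoder or decoder. This gives its demand without error. The broadcast is uniform and independent of $U$. The eavesdropper's view is equivalent to the broadcast together with $X_{e^*}(U)$, so the leakage is unchanged.

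Conversely, take an index code, possibly with a randomised sender. Fixing the broadcast to a value $\sigma$ in all decoders defines network encoders and decoders. Let $\phi_\sigma(U)$ be the resulting tuple of link values.

Suppose that $\sigma$ can be broadcast for the messages $(U,\hat{\boldsymbol X}_{\mathcal E})$. Zero error and induction along the graph give $\hat{\boldsymbol X}_{\mathcal E}=\phi_\sigma(U)$, and all sinks decode correctly. So, for each $U$, the map $\sigma\mapsto\phi_\sigma(U)$ is onto. Its domain and range both have $2^{\hat n}$ elements, so it is a bijection.

It follows that, for every $U$ and $\sigma$, the broadcast equals $\sigma$ exactly when $\hat{\boldsymbol X}_{\mathcal E}=\phi_\sigma(U)$. Thus every $\sigma$ defines a zero-error network code, and the broadcast is uniform and independent of $U$. The leakage of the index code is then $I(\boldsymbol X_{\mathcal S};\hat X_{e^*}\mid\hat X_{\rm b})$, which is the average leakage of these network codes. One of them has leakage at most $\eta$. ∎

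### B. Proof of Proposition 1

Fix the decoders, for which there are finitely many choices. Take as unknowns the probabilities of broadcasting each codeword given each message tuple. Zero error sets some of these unknowns to zero. Perfect security says that the conditional distribution of each eavesdropper's view is the same for all values of its protected messages. Since the messages are uniform, these conditions are linear with rational coefficients.

The admissible encoders therefore form a rational polytope. Its emptiness is decidable, and if it is nonempty, it has a rational point. A uniform key whose size is a common denominator implements that point.

For a network with one keyed vertex, fix the encoders and decoders, and take the key probabilities as unknowns. Every distribution on the same key alphabet preserves zero error. Perfect security is again a system of rational linear equations, so it has a rational solution in the probability simplex. A key with that distribution is a function of a uniform key. ∎
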